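# When approximate Bayesian computation is worse than the prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether Approximate Bayesian Computation (ABC) always improves on the prior, and how much it can lose when it does not. Error is measured by relative entropy from the true posterior, averaged over data generated by the model. For a ball with data-driven radius in $q$ dimensions, the worst-case loss is within $2$ of the logarithm of the kissing number. For a fixed ball and a uniformly distributed statistic, it is given exactly by the optimal sphere packing density. For data-driven ellipses it is infinite. We determine, up to an additive absolute constant, the least worst-case loss of a translation-invariant acceptance kernel, and we show that in high dimension no acceptance region attains it. Finally, we show that balancing the Gaussian kernel removes the problem. The balanced algorithm beats the prior at every tolerance, and it keeps the fourth-order accuracy of ordinary ABC.

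## 1. Introduction

Our aim is to compare ABC with its simplest competitor, which is to ignore the data. In ABC one draws $\theta$ from a prior $\pi$, simulates a statistic in $\mathbb R^q$, and keeps $\theta$ if the simulated value is close to the observed value $\tau^*$. Write $P$ for the posterior given the statistic and $P^\varepsilon$ for the law of an accepted draw at tolerance $\varepsilon$.

Spiliopoulos [21] proposed to judge the algorithm by the relative entropy $H(P|P^\varepsilon)=\int\log(dP/dP^\varepsilon)\,dP$. He showed that it is of order $|\varepsilon|^4$ for small balls and ellipses, used the expansion to choose data-driven semi-axes, and raised the wider problem of quantifying the effect of the distance metric. Most other theory for ABC also concerns small tolerances or large samples [3, 5, 9, 14].

When $q$ is large, small tolerances are too expensive. An infinite tolerance returns the prior, so one might expect a finite tolerance to give something between prior and posterior. To test this expectation we study the *loss*
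$$\mathcal L=\mathbb E\,H(P|P^\varepsilon)-\mathbb E\,H(P|\pi),$$
where $\tau^*$ is drawn from the model. A positive loss means that ABC is on average further from the posterior than the prior was, even with a correct model and no Monte Carlo error.

The paper makes three contributions.

First, we relate the worst case for balls to two constants of discrete geometry: the kissing number $\kappa_q$ and the optimal packing density $\Delta_q$ of $\mathbb R^q$. With a data-driven radius, the supremum of $\mathcal L$ is within $2$ of $\log\kappa_q$, so it is of order $q$. With a fixed radius and a uniform statistic on a torus, it equals $\log(2^q\Delta_q)$. With data-driven semi-axes it is infinite as soon as $q\ge2$.

Second, we optimize over all translation-invariant acceptance kernels $K$ and prove that
$$\inf_K\ \sup_{\text{models}}\ \mathcal L=\frac q2\log\frac43-\log q+\mathcal O(1).\tag{1.1}$$
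The Gaussian kernel attains the right-hand side. Every acceptance region, of any shape, exceeds it by at least $\frac12\log q-\mathcal O(1)$. The lower bounds already hold within full exponential families, where the statistic is sufficient.

Third, we give a remedy. We multiply the Gaussian kernel by a weight that depends only on the marginal law of the statistic. The loss is then negative for every informative model whose statistic has a finite second moment, at every tolerance. For smooth models the relative entropy remains $\mathcal O(\varepsilon^4)$. The noisy ABC of Fearnhead and Prangle [7] also never loses, because it computes an exact posterior for perturbed data. Its error, however, is of order $\varepsilon^2$ even in the normal model (Section 7).

Several earlier results are close to ours. Wilkinson [23] showed that ABC is exact for a model with added noise, which explains why a loss is possible. For symmetric kernels, $\mathcal L$ is the concavity defect of the similarity-sensitive entropy of Leinster and Cobbold [13]. Bavaud [4] showed that this entropy need not be concave. Miller [16] disproved a concavity conjecture of Gallego et al. [10] with a star-shaped example on 18 states, and proved concavity for the Laplace kernel on the line. Those results concern the sign of the defect, and we determine its size. Our two-point models are star-shaped too.

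Jensen's inequality bounds $\mathcal L$ through the $L^1$ norm of an averaging operator, a classical object in nonparametric regression [6]. Aldaz [1] bounded that norm for balls, and the weak-type norm of the centered maximal operator, by kissing numbers. The upper bounds in Theorem 4.1(i) and (ii) are applications of his inequalities, of which we include short proofs. This approach cannot produce the term $-\log q$ in (1.1), for which we use a two-step estimate. Our use of rearrangement follows the idea in [2] of bounding small distances by a convolution inequality. Balanced kernels are familiar in manifold learning [15] and entropic transport [8, 19].

Section 2 sets up the framework, and Section 3 constructs unfavorable exponential families. Section 4 treats balls and ellipses, Section 5 proves (1.1), and Section 6 analyzes the balanced algorithm. Examples and conclusions are in Sections 7 and 8. Some proofs are deferred to the appendix.

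## 2. An information-theoretic loss for ABC

A *model* consists of a prior $\pi$ and the laws $\nu_\theta$ of the statistic $T\in\mathbb R^q$ given $\theta$. The marginal law of $T$ is $\mu=\int\nu_\theta\,\pi(d\theta)$, and $\mathbb E$ refers to the joint law of $(\theta,T)$. The letters $c,C$ denote positive absolute constants. We assume the following throughout.

**Condition 2.1.** Each $\nu_\theta$ has a Lebesgue density, and the mutual information $\mathbb E\,H(P|\pi)$ is finite.

An *acceptance rule* is a measurable function $a(x,y)\in[0,1]$, the probability of accepting the simulated value $y$ when $x$ is observed. Put $a\nu(x)=\int a(x,y)\,\nu(dy)$. We consider only models with $a\mu(T)>0$ almost surely. The accepted draws have law
$$P^a(d\theta\mid x)=\frac{a\nu_\theta(x)}{a\mu(x)}\,\pi(d\theta).$$
Hence
$$\mathcal L=\mathbb E\,H(P|P^a)-\mathbb E\,H(P|\pi)=\mathbb E\log\frac{a\mu(T)}{a\nu_\theta(T)}\in(-\infty,\infty].\tag{2.1}$$
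When $a\nu_\theta(T)>0$ almost surely, define the measure
$$w(dx)=\int\pi(d\theta)\,\frac{\nu_\theta(dx)}{a\nu_\theta(x)}.\tag{2.2}$$
Jensen's inequality gives
$$\mathcal L\le\log\int a\mu\,dw\le\log\sup_y\int a(x,y)\,w(dx).\tag{2.3}$$

A *kernel* is a measurable $K:\mathbb R^q\to[0,1]$ with $0<\int K<\infty$. It defines the rule $a(x,y)=K(x-y)$, and we write $K\nu$ for $a\nu$. Let $\Lambda(K)$ be the supremum of $\mathcal L$ over all models. An invertible linear change of the statistic leaves $\Lambda$ unchanged. In particular, all fixed balls and ellipses have the same value of $\Lambda$.

## 3. Unfavorable exponential families

Suppose one parameter value puts its simulations near the origin, while another spreads them over a set $A$. Data in $A$ may then be matched more often by the wrong parameter than by the right one. The next lemma quantifies this.

**Lemma 3.1.** *Let $K$ be a kernel. Let $A$ be a compact set of positive volume in an open half-space $\{x\cdot e>0\}$, $|e|=1$, and let $\nu$ be uniform on $A$. Suppose that $K\ge\lambda>0$ on $A$ and that*
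$$\iint K(x-y)\,\nu(dx)\nu(dy)\le\lambda/N$$
*for some $N>0$ with $\log N\le2q$. Then*
$$\Lambda(K)\ge\log N-\log(q+1)-2.$$
*This remains true if the supremum is restricted to two-point priors in full exponential families $f(\tau|\theta)\propto R(\tau)\exp(\theta\cdot\tau)$, $\theta\in\mathbb R^q$, with $R$ smooth and positive.*

*Proof.* We first construct such families containing laws $\nu_0^k\to\delta_0$ weakly and $\nu_1^k\to\nu$ in total variation. Choose $\delta>0$ with $A\subset\{x\cdot e>2\delta\}$. Let $g_k$ be smooth, compactly supported probability densities in $\{x\cdot e>\delta\}$ that converge in $L^1$ to the density of $\nu$. Let $\rho_k$ be a smooth probability density supported in $\{|x|\le\delta/(k+1)\}$. Set
$$R_k(x)=g_k(x)+\rho_k(x)/k+\eta_k\exp(-|x|^2),$$
and let $\nu_0^k,\nu_1^k$ correspond to $\theta=-t_ke$ and $\theta=0$. With $\eta_k=0$, choose $t_k$ so large that $\nu_0^k$ gives mass at least $1-1/k$ to the support of $\rho_k$. Then choose $\eta_k>0$ so small that both laws change by at most $1/k$ in total variation.

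Give $\nu_0^k$ prior probability $p$ and $\nu_1^k$ prior probability $1-p$. By (2.1),
$$\mathcal L\ge p\log p+(1-p)\int\log\Big(1-p+p\,\frac{K\nu_0^k}{K\nu_1^k}\Big)\,d\nu_1^k .$$
Now $K\nu_1^k\to K\nu$ uniformly, and $K\nu_0^k\to K$ in $L^1$ by continuity of translation. Pass to a subsequence along which $K\nu_0^k$ and the densities of $\nu_1^k$ converge almost everywhere. The integrand is at least $\log(1-p)$. By Fatou's lemma and Jensen's inequality, the lower limit of the integral is at least
$$\int\log\frac{p\lambda}{K\nu}\,d\nu\ge\log(pN).$$
Thus $\Lambda(K)\ge\log p+(1-p)\log N$. Take $p=1/(q+1)$. ∎

## 4. Balls and ellipses

Let $B_r(x)$ be the closed Euclidean ball, and let $\omega_q$ be the volume of $B_1(0)$. Recall that $\kappa_q\le3^q$ is the largest number of unit vectors with pairwise distances at least $1$.

**Theorem 4.1.**

*(i) For a fixed ball or ellipse $D$ centered at the origin,*
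$$\log\kappa_q-\log(q+1)-3\le\Lambda(\mathbf 1_D)\le\log\kappa_q .$$

*(ii) Let the acceptance region be $B_{r(\tau^*)}(\tau^*)$. The supremum of $\mathcal L$ over all models and all measurable $r>0$ lies between $\log\kappa_q-1-\log2$ and $\log\kappa_q+1$.*

*(iii) Let $T$ take values in a torus $\mathbb R^q/L\mathbb Z^q$ with $L>2$, and let the region be $B_1(\tau^*)$. The supremum of $\mathcal L$ over all $L$ and all models with uniform $\mu$ equals $\log(2^q\Delta_q)$.*

*(iv) Let $q\ge2$, and let the region be $\{\tau:\sum_i(\tau_i-\tau_i^*)^2/\varepsilon_i^2\le1\}$ with $\varepsilon_i=2|\tau_i^*|$. Then the supremum of $\mathcal L$ is infinite.*

**Remark 4.2.** The upper bound in (ii) covers any way of choosing a scalar tolerance from the data and the model, including a quantile of the prior predictive distances. Part (iv) shows that no such guarantee is possible for arbitrary data-driven vector tolerances. It does not concern the particular choice made in [21].

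The proof uses the following inequalities of Aldaz [1], which are proved in the appendix.

**Lemma 4.3.** *Let $\nu,\mu$ be probability measures on $\mathbb R^q$.*

*(a) For a Borel set $S$, the integral $\int_S\nu(dx)/\nu(B_1(x))$ is at most the largest size of a subset of $S$ with pairwise distances greater than $1$. The same holds on a torus. For $S=B_1(y)\subset\mathbb R^q$ this size is at most $\kappa_q$.*

*(b) With $B_x=B_{r(x)}(x)$, we have $\nu\{x:\mu(B_x)>t\,\nu(B_x)\}\le\kappa_q/t$ for all $t>0$.*

*Proof of Theorem 4.1.* (i) Take $D=B_1(0)$. The upper bound follows from (2.3) and Lemma 4.3(a).

For the lower bound, take an optimal kissing configuration. For a suitable unit vector $e$, some $N\ge\kappa_q/2$ of its points lie in $\{x\cdot e>0\}$. Translate these points slightly in the direction $-e$, so that their norms are less than $1$. Then dilate them by a factor slightly greater than $1$. We obtain $N$ points in the open unit ball and in $\{x\cdot e>0\}$, with pairwise distances greater than $1$.

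Let $A$ be the union of small closed balls of equal radius about these points, and let $\nu$ be uniform on $A$. Then
$$A\subset\{|x|<1,\ x\cdot e>0\},\qquad \nu(B_1(x))=1/N\quad\text{for }x\in A.\tag{4.1}$$
Apply Lemma 3.1 with $\lambda=1$.

(ii) By (2.1) and Lemma 4.3(b),
$$\mathcal L\le\int_0^\infty\min\{1,\kappa_q\exp(-t)\}\,dt=\log\kappa_q+1.$$

For the lower bound we use a scale family. Let $U\sim\nu$ with $\nu$ as in (4.1), let $\theta$ be uniform on $\{1,\dots,n\}$, and let $T=h^\theta U$. Choose $h$ so large that the sets $h^jA$ are disjoint and $\max_A|x|+1/h\le1$. Put $r(x)=h^j$ on $h^jA$. For $x\in h^jA$, the ball $B_x$ contains $h^iA$ for every $i<j$, and $\nu_j(B_x)=1/N$. Hence, by Stirling's formula,
$$\mathcal L\ge\log N+\frac1n\sum_{j=1}^n\log\frac{j-1+1/N}{n}\ \longrightarrow\ \log N-1\qquad(n\to\infty).$$

(iii) Here $\mu(B_1(x))=\omega_q/L^q$ for all $x$. A set of $N$ points of the torus with pairwise distances greater than $1$ lifts to a packing by balls of radius $1/2$. Thus $N\omega_q/L^q\le2^q\Delta_q$. The first inequality in (2.3) and Lemma 4.3(a) give $\mathcal L\le\log(2^q\Delta_q)$.

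Conversely, cut a large cube out of a nearly optimal packing and dilate it slightly. This gives such sets $S$ with $N\omega_q/L^q$ arbitrarily close to $2^q\Delta_q$. Let $T=\theta+X+\xi$, where the three terms are independent and uniform on the torus, on $S$, and on a very small ball, respectively. Condition 2.1 holds, $\mu$ is uniform, and $\nu_\theta(B_1(T))=1/N$ almost surely. So $\mathcal L=\log(N\omega_q/L^q)$.

(iv) Let $x_0=(0,0,1,\dots,1)$ and $x_j=(4^j,4^{-j},1,\dots,1)$ for $1\le j\le N$. The quadratic function defining the ellipse at $x_j$ equals $1/2$ at $x_0$. It is at least $9/4$ at each $x_i$ with $i\ne0,j$.

Let $\nu_0$ be uniform on a small ball about $x_0$, and let $\nu_1$ be uniform on a union of small equal balls about $x_1,\dots,x_N$. Give each law prior probability $1/2$. The ratio in (2.1) is at least $1/2$ under $\nu_0$ and at least $N/2$ under $\nu_1$. Thus $\mathcal L\ge\frac12\log N-\log2$, and $N$ is arbitrary. ∎

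## 5. The least worst-case loss of a kernel

We now ask how much can be gained by changing the shape of the region or by randomizing the acceptance step. Put $G(x)=\exp(-|x|^2/2)$ and $W=(4/3)^{q/2}$.

**Theorem 5.1.** *For all $q\ge1$:*

*(i) every kernel satisfies $\Lambda(K)\ge\log W-\log q-C$;*

*(ii) the Gaussian kernel satisfies $\Lambda(G)\le\log W-\log q+C$;*

*(iii) every set $D$ of positive finite volume satisfies $\Lambda(\mathbf 1_D)\ge\log W-\frac12\log q-C$.*

**Remark 5.2.** Jenssen, Joos and Perkins [11] proved that $\kappa_q\ge c\,q^{3/2}W$. By Theorem 4.1(i), the worst-case loss of a ball therefore exceeds that of $G$ by at least $\frac32\log q-C$. The ball is minimax to first order in $q$ if and only if $\kappa_q=(2/\sqrt3+o(1))^q$.

The theorem is proved at the end of the section. The lower bounds need one computation, given in the appendix.

**Lemma 5.3.** *If $U,V$ are independent and uniform on $B_1(0)$, then*
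$$\mathbb E|U-V|^{-2q/3}\le C/W,\qquad \mathbb P(|U-V|\le1)\le C/(\sqrt q\,W).$$

The upper bound uses positive definiteness. With $k(x)=(2/\pi)^{q/4}\exp(-|x|^2)$, nonnegative measures $\sigma,\rho$ satisfy
$$\langle\sigma,\rho\rangle:=\iint G(x-y)\,\sigma(dx)\rho(dy)=\int(k*\sigma)(k*\rho)\,dz .\tag{5.1}$$
We write $\|\sigma\|^2=\langle\sigma,\sigma\rangle$. The next lemma is a form of the Schur test.

**Lemma 5.4.** *Let $\nu_\theta$ be $\sigma$-finite measures with $0<G\nu_\theta<\infty$ $\nu_\theta$-almost everywhere, and define $w$ by (2.2) for the kernel $G$. For every measurable $g\ge0$ and every measure $\sigma\ge0$,*
$$\|gw\|^2\le\int g^2\,dw,\qquad\int(G\sigma)^2\,dw\le\|\sigma\|^2.\tag{5.2}$$
*Consequently, for $0<\alpha<2$ and $z\in\mathbb R^q$,*
$$\int e^{-\alpha|x-z|^2/2}\,w(dx)\le e^{q\psi(\alpha)},\qquad\psi(\alpha)=\frac12\log\frac4{\alpha(4-\alpha)}.\tag{5.3}$$

*Proof.* By (5.1), $\|\cdot\|^2$ is convex, so it suffices to prove (5.2) for $w=\nu/G\nu$ with a single $\nu$. Put $h=g/G\nu$. Since $2h(x)h(y)\le h(x)^2+h(y)^2$,
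$$\|gw\|^2=\iint G(x-y)h(x)h(y)\,\nu(dx)\nu(dy)\le\int h^2\,G\nu\,d\nu=\int g^2\,dw.$$
If $0\le g\le G\sigma$ and $\int g^2dw<\infty$, then
$$\int g^2\,dw\le\langle\sigma,gw\rangle\le\|\sigma\|\Big(\int g^2\,dw\Big)^{1/2}.$$
Since $w$ is $\sigma$-finite, we may let $g\uparrow G\sigma$. This proves (5.2).

For (5.3), write $\alpha=2/(1+t)$ and take $\sigma=(1+t)^{q/2}\mathcal N(z,tI)$. Then $(G\sigma)^2=e^{-\alpha|x-z|^2/2}$ and $\|\sigma\|^2=(1+t)^q(1+2t)^{-q/2}=e^{q\psi(\alpha)}$. ∎

Taking $\alpha=1$ gives $Gw\le W$. Applying this bound twice would give $W^2$ in the next lemma. The key fact is that it cannot be nearly attained twice in succession.

**Lemma 5.5.** *There is an absolute constant $c_0>0$ such that, for all $z$,*
$$\int G(y-z)\,Gw(y)\,w(dy)\le W^2e^{-2c_0q}.$$

*Proof.* By translation take $z=0$. We must bound $J(0)$, where
$$J(t)=\iint e^{-(1-t/2)|y|^2/2}\,G(x-y)\,e^{-(t/3)|x|^2/2}\,w(dx)\,w(dy).$$
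The Cauchy–Schwarz inequality for (5.1), the first inequality in (5.2), and (5.3) give
$$\frac1q\log J(1)\le\frac{\psi(1)+\psi(2/3)}2=\frac14\log\frac{12}5 .$$
For $t$ near $0$ we use instead the identity
$$|x-y|^2+\beta|x|^2=(1+\beta)\Big|x-\frac y{1+\beta}\Big|^2+\frac\beta{1+\beta}|y|^2,\qquad\beta=t/3.$$
Applying (5.3) first in $x$ and then in $y$ yields
$$\frac1q\log J(t)\le h(t):=\psi\Big(1+\frac t3\Big)+\psi\Big(1-\frac t2+\frac t{3+t}\Big).$$
Here $h(0)=\log(4/3)$, and $h'(0)=-1/18$ because $\psi'(1)=-1/3$. By Hölder's inequality, for small $u>0$,
$$\frac1q\log J(0)\le\frac{h(-u)+\frac u4\log\frac{12}5}{1+u}.$$
The right-hand side does not depend on $q$. At $u=0$ it equals $\log(4/3)$, and its derivative there is
$$\frac1{18}+\frac14\log\frac{12}5-\log\frac43=-0.013\ldots<0.$$
A small fixed $u$ gives the claim. ∎

*Proof of Theorem 5.1.* (i) Let $M=\sup_{\lambda>0}\lambda\,|\{K>\lambda\}|^{2/3}$, where $|\cdot|$ denotes volume. This is positive and finite, since $K\le1$ and $0<\int K<\infty$. Choose $\lambda$ with $\lambda|\{K>\lambda\}|^{2/3}\ge M/2$. One of the half-spaces $\{\pm x_1>0\}$ contains a compact set $A\subset\{K>\lambda\}$ with $|A|\ge|\{K>\lambda\}|/3$.

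By the definition of $M$, the symmetric decreasing rearrangement of $K$ is at most $M(\omega_q|x|^q)^{-2/3}$. Riesz's rearrangement inequality [17, Theorem 3.7] states that $\iint f_1(x)f_2(x-y)f_3(y)\,dx\,dy$ does not decrease when the nonnegative functions $f_i$ are replaced by their symmetric decreasing rearrangements. Hence, for $\nu$ uniform on $A$,
$$\iint K(x-y)\,d\nu\,d\nu\le M|A|^{-2/3}\,\mathbb E|U-V|^{-2q/3}\le C\lambda/W.$$
Apply Lemma 3.1 with $N=cW$.

(iii) Choose a compact $A\subset D$ in an open half-space with $|A|\ge|D|/3$. By Riesz's inequality,
$$\iint\mathbf 1_D(x-y)\,d\nu\,d\nu\le\frac9{|D|^2}\int_D\int_D\mathbf 1_D(x-y)\,dx\,dy\le9\,\mathbb P(|U-V|\le1).$$
Apply Lemma 3.1 with $\lambda=1$ and $N=c\sqrt q\,W$.

(ii) Fix a model, and set $F(x)=\mathbb E[G\mu(T)/G\nu_\theta(T)\mid T=x]$. Then $F\,d\mu=G\mu\,dw$, and $\mathcal L\le\int\log F\,d\mu$ by Jensen's inequality. Lemma 5.5 gives
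$$\int Gw\,F\,d\mu=\int\mu(dz)\int G(y-z)\,Gw(y)\,w(dy)\le W^2e^{-2c_0q}.$$
Let $S=\{F\le We^{-c_0q}\}$ and $p=\mu(S)$. Using $Gw\le W$ on $S$ and $1\le e^{c_0q}F/W$ off $S$, we get
$$\int F\,d\mu=\int Gw\,d\mu\le W\,(p+e^{-c_0q}).$$
Put $\gamma=c_0q/2$. On $S$ we have $\log(F/W)\le-2\gamma$. Off $S$ we use $\log(F/W)\le-\log\gamma-1+\gamma F/W$. Therefore
$$\begin{aligned}\mathcal L-\log W&\le-2\gamma p-(1-p)(\log\gamma+1)+\gamma(p+e^{-2\gamma})\\&=-\log\gamma+p(\log\gamma+1-\gamma)+(\gamma e^{-2\gamma}-1)\le-\log\gamma .\end{aligned}$$
This proves (ii). ∎

## 6. Balanced ABC

In this section we give up translation invariance in order to remove the loss. Assume that $\mu$ has a finite second moment, and put $G_\varepsilon(x)=G(x/\varepsilon)$.

We use the solvability of the Schrödinger system; see [20] and [18, Theorem 4.2]. There is exactly one coupling of $\mu$ with itself of the form $b_1(x)G_\varepsilon(x-y)b_2(y)\,\mu(dx)\mu(dy)$ with $b_1,b_2$ positive and finite. By uniqueness this coupling is symmetric, so we may take $b_1=b_2=b$.

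The measure $\sigma=b\mu$ has $\|\sigma\|=1$, where (5.1) is now rescaled by $\varepsilon$. Hence $0<G_\varepsilon\sigma(x)=\langle\sigma,\delta_x\rangle\le1$ everywhere. We take the smooth version $b=1/G_\varepsilon\sigma$ and define
$$Q(x,y)=b(x)\,G_\varepsilon(x-y)\,b(y),\qquad\text{so that }Q\mu\equiv1 .$$

*Balanced ABC* accepts $y$ with probability $Q(\tau^*,y)/\sup_{y'}Q(\tau^*,y')$. The supremum is finite for $\mu$-almost every $\tau^*$ by Lemma A.1. The output has law $P^Q(d\theta\mid x)=Q\nu_\theta(x)\,\pi(d\theta)$.

For the accuracy statement we need some smoothness. Below, $\|\cdot\|_p$ denotes an $L^p$ norm.

**Condition 6.1.** The law $\mu$ has a finite fourth moment and a positive $C^1$ density $f$, with $s=\nabla\log f\in L^4(\mu)$. Moreover $\nu_\theta=e^{\ell_\theta}\mu$, where $\ell_\theta\in C^2$, $|\nabla\ell_\theta|\le M$ and $\|\nabla^2\ell_\theta\|_{\mathrm{op}}\le M^2$.

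In an exponential family with natural parameter $\eta$, we have $\nabla\ell_\theta=\eta-\mathbb E[\eta\mid T]$ and $\nabla^2\ell_\theta=-\mathrm{Cov}(\eta\mid T)$. The bounds on $\ell_\theta$ therefore hold when $\eta$ ranges over a set of diameter $M$.

**Theorem 6.2.** *Let $\mu$ have a finite second moment. For every $\varepsilon>0$, balanced ABC has $\mathcal L\le0$, with equality only if $T$ is independent of $\theta$. Under Condition 6.1 it also satisfies*
$$\mathbb E\,H(P|P^Q)\le\varepsilon^4\Big[8M^2\|s\|_4^2+3M^4\big(\sqrt{q+2}+2\varepsilon\|s\|_4\big)^4\Big].\tag{6.1}$$

**Remark 6.3.** Both balancing and the choice of kernel matter. The unbalanced Gaussian kernel can lose, by Theorem 5.1(i). The ball in Theorem 4.1(iii) is already balanced, and it can lose too.

The following moment bounds are proved in the appendix. An $L^2$ bound on $\nabla\log b$ in terms of Fisher information appears in [19].

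**Lemma 6.4.** *Assume Condition 6.1. Let $(X,Y)$ have law $Q(x,y)\,\mu(dx)\mu(dy)$, and put $Z=(Y-X)/\varepsilon$. Then*
$$\big\|\mathbb E[Z\mid X]\big\|_4\le2\varepsilon\|s\|_4,\qquad\|Z\|_4\le\sqrt{q+2}+2\varepsilon\|s\|_4 .$$

*Proof of Theorem 6.2.* For the first claim, rescale so that $\varepsilon=1$. Since $\int G(b\nu_\theta)\,\pi(d\theta)=G\sigma<\infty$, for almost every $\theta$ the function $G(b\nu_\theta)$ is finite almost everywhere. So Lemma 5.4 applies to the measures $b\nu_\theta$. Using $G\sigma=1/b$, it gives
$$\mathbb E\,\frac1{Q\nu_\theta(T)}=\int\pi(d\theta)\int(G\sigma)^2\,\frac{b\,d\nu_\theta}{G(b\nu_\theta)}\le\|\sigma\|^2=1 .$$
By Jensen's inequality, $\mathcal L=-\mathbb E\log Q\nu_\theta(T)\le0$.

If $\mathcal L=0$, then $Q\nu_\theta(T)=1$ almost surely. For almost every $\theta$ we then have $\|b\nu_\theta\|^2=\langle b\nu_\theta,\sigma\rangle=\|\sigma\|^2=1$. By (5.1), $k*(b\nu_\theta)=k*\sigma$ in $L^2$, so $G(b\nu_\theta)=G\sigma$ everywhere. Uniqueness of Laplace transforms gives $\nu_\theta=\mu$.

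We turn to (6.1). Take $(X,Y)$ as in Lemma 6.4, and draw $\theta$ from the posterior at $X$, conditionally independently of $Y$. Put $D=\ell_\theta(Y)-\ell_\theta(X)$. Then $r=\mathbb E[e^D\mid X,\theta]$ is the density $dP^Q/dP$ at the data $X$. Hence
$$\mathbb E\,H(P|P^Q)=\mathbb E\,\varphi(r),\qquad\varphi(r)=r-1-\log r .$$
Define
$$d_1=\big|\mathbb E[D\mid X,\theta]\big|,\qquad d_2=\mathbb E[D^2\mid X,\theta],\qquad d_3=\mathbb E[e^D\mathbf 1_{D>1}\mid X,\theta].$$
Jensen's inequality and the bound $e^t\le1+t+t^2$ for $t\le1$ give
$$e^{-d_1}\le r\le1+d_1+d_2+d_3 .$$
For $r\le1$ we have $\varphi(r)\le(\log r)^2/2$. On $[1,\infty)$ the function $\varphi$ is increasing and 1-Lipschitz, and $\varphi(1+t)\le t^2/2$. In both cases $\varphi(r)\le d_1^2+d_2^2+d_3$.

The law of $(\theta,X,Y)$ is $\pi(d\theta)\,e^{\ell_\theta(x)}Q(x,y)\,\mu(dx)\mu(dy)$. Weighting it by $e^D$ exchanges the roles of $X$ and $Y$. Thus $\mathbb E\,d_3=\mathbb P(D<-1)\le\mathbb E D^4$, and
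$$\mathbb E\,H(P|P^Q)\le\mathbb E\,d_1^2+2\,\mathbb E D^4 .$$
Finally, Taylor's formula gives
$$|D|\le M\varepsilon|Z|,\qquad d_1\le M\varepsilon\,\big|\mathbb E[Z\mid X]\big|+\tfrac12M^2\varepsilon^2\,\mathbb E[|Z|^2\mid X].$$
Inserting the bounds of Lemma 6.4 proves (6.1). ∎

## 7. Examples

### 7.1. Normal distribution with unknown variance

A loss of order $q$ occurs in ordinary models. Let $T\sim\mathcal N(0,\theta^2I_q)$, with $\theta\in\{1/2,1\}$ equally likely, and use the kernel $G$. Then
$$G\nu_\theta(x)=(1+\theta^2)^{-q/2}\exp\Big(-\frac{|x|^2}{2(1+\theta^2)}\Big).$$
Using $G\mu\ge\frac12G\nu_{1/2}$ in (2.1), we find
$$\mathcal L\ge\frac q2\Big(\frac12\log\frac85-\frac3{20}\Big)-\log2\ge0.042\,q-\log2 .$$
The expected relative entropy of the prior is at most $\log 2$. By Theorem 6.2, so is that of balanced ABC, in every dimension.

### 7.2. Normal distribution with unknown mean

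Let $\theta\sim\mathcal N(0,1)$ and $T\mid\theta\sim\mathcal N(\theta,1)$, so that $P=\mathcal N(x/2,1/2)$. The balanced coupling is Gaussian, with correlation $\rho\in(0,1)$ determined by $\rho\varepsilon^2=2(1-\rho^2)$. Hence $P^Q=\mathcal N(\rho x/2,\,1-\rho^2/2)$, and
$$\mathbb E\,H(P|P^Q)=\frac12\Big[\log(2-\rho^2)+\frac{1+(1-\rho)^2}{2-\rho^2}-1\Big]\sim\frac{3\varepsilon^4}{32}\qquad(\varepsilon\to0).$$
Noisy ABC returns the posterior given $T+\varepsilon\xi$, with $\xi$ standard normal. Its expected relative entropy is the drop in mutual information,
$$\frac12\log2-\frac12\log\Big(1+\frac1{1+\varepsilon^2}\Big)\sim\frac{\varepsilon^2}4 .$$

### 7.3. Uniformly distributed statistics

The value in Theorem 4.1(iii) is $\log2$ for $q=1$. For $q=8$, Viazovska's theorem $\Delta_8=\pi^4/384$ [22] gives $\log(2\pi^4/3)\approx4.17$. In general, Klartag's bound $\Delta_q\ge c\,q^22^{-q}$ [12] shows that the value is at least $2\log q-C$.

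## 8. Conclusions

ABC with a finite tolerance need not lie between the prior and the posterior. For balls, the size of the failure is governed by kissing numbers and sphere packings. No translation-invariant kernel avoids a worst-case loss of order $q$, and (1.1) gives the least possible value. Balancing the Gaussian kernel removes the loss without lowering the order of accuracy.

Three questions remain open. We have not closed the gap of $\log q$ for a ball of fixed radius, or identified the bounded term in (1.1). We have also treated the weight $b$ as known. In practice it would be computed by Sinkhorn scaling of a table of simulated statistics, and the effect of that approximation remains to be analyzed.

## Appendix A. Proofs of intermediate results

*Proof of Lemma 4.3.* We begin with a geometric fact. Suppose that closed balls with centers $x_1,\dots,x_n$ share a point $y$, and that none contains the center of another. Then $n\le\kappa_q$. Indeed, for $i\ne j$ we have $|x_i-x_j|>\max\{|x_i-y|,|x_j-y|\}$. So the vectors $x_i-y$ and $x_j-y$ are nonzero and make an angle greater than $\pi/3$.

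(a) We use the Caro–Wei argument from graph theory. Let $X_1,X_2,\dots$ be independent with law $\nu$. Mark $X_i$ if it lies in $S$ and is at distance greater than $1$ from all earlier points. The marked points have pairwise distances greater than $1$, and their expected number is
$$\sum_{i\ge1}\int_S\big(1-\nu(B_1(x))\big)^{i-1}\nu(dx)=\int_S\frac{\nu(dx)}{\nu(B_1(x))}.$$
The statement about $S=B_1(y)$ follows from the geometric fact.

(b) Let $E_\eta=\{x:\mu(B_x)>t\nu(B_x),\ \nu(B_x)\ge\eta\}$, and let $\nu_n$ be the empirical measure of $X_1,\dots,X_n$. Balls form a Glivenko–Cantelli class. So almost surely, for large $n$, we have $\nu_n(B)\le(1+\eta)\nu(B)$ for all balls with $\nu(B)\ge\eta$.

Go through the sample points in $E_\eta$ in order of decreasing radius, and keep a ball if its center lies in no ball kept earlier. The kept balls $B^1,B^2,\dots$ cover these sample points, and none contains the center of another. By the geometric fact,
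$$\nu_n(E_\eta)\le(1+\eta)\sum_i\nu(B^i)\le\frac{1+\eta}t\sum_i\mu(B^i)\le\frac{(1+\eta)\kappa_q}t .$$
Let $n\to\infty$ and then $\eta\to0$, noting that $\nu(B_x)>0$ on the support of $\nu$. ∎

*Proof of Lemma 5.3.* The intersection $B_1(0)\cap B_1(z)$ consists of two caps and has volume $\omega_q\,\mathbb P(2|U_1|\ge|z|)$. Hence $|U-V|$ has density $q\,t^{q-1}\,\mathbb P(2|U_1|\ge t)$. The coordinate $U_1$ has density $c_q(1-t^2)^{(q-1)/2}$ on $[-1,1]$, with $c_q\le C\sqrt q$. Therefore, by Stirling's formula,
$$\mathbb E|U-V|^{-2q/3}=3\,\mathbb E(2|U_1|)^{q/3}=\frac{3\cdot2^{q/3}\,\Gamma(\frac q6+\frac12)\,\Gamma(\frac q2+1)}{\sqrt\pi\,\Gamma(\frac{2q}3+1)}\sim3\sqrt{\tfrac32}\,\Big(\frac34\Big)^{q/2}.$$
Similarly, $\mathbb P(|U-V|\le1)=\mathbb E\min\{1,2|U_1|\}^q$. Substitute $t=\sin(\phi/2)$ on $[0,\frac12]$ and $t=\cos\phi$ on $[\frac12,1]$. This probability becomes
$$3c_q\int_0^{\pi/3}\sin^q\phi\,d\phi\le\frac{6c_q}{q+1}\Big(\frac{\sqrt3}2\Big)^{q+1},$$
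where we used $\cos\phi\ge1/2$. ∎

**Lemma A.1.** *For $\mu$-almost every $x$, the function $Q(x,\cdot)$ is bounded.*

*Proof.* Take $\varepsilon=1$. Since $b=1/G\sigma$,
$$\frac{b(x)}{Q(x,y)}=\int\exp\big((y-x)\cdot(z-x)\big)\,G(z-x)\,\sigma(dz).$$
If $y-x$ is a nonnegative multiple of the unit vector $e$, the right-hand side is at least
$$\int\min\{1,(e\cdot(z-x))_+\}\,G(z-x)\,\sigma(dz).$$
This is continuous in $e$. It is positive for every $e$ when $x$ is interior to the convex hull of the support of $\mu$, and it is then bounded away from zero. Since $\mu$ has a density, $\mu$-almost every $x$ is such a point. ∎

*Proof of Lemma 6.4.* Let $\mathsf Q$ be the operator $g\mapsto\mathbb E[g(Y)\mid X]$, acting on vector-valued functions. It is a contraction on each $L^p(\mu)$. On $L^2(\mu)$ it is self-adjoint, and it is positive semidefinite by (5.1). So $(I-\mathsf Q)/2$ has norm at most $1/2$ on $L^2$ and at most $1$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^4$ is at most $2^{-1/2}$.

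Put $v=\nabla\log b$ and $u=v+s$. Differentiating $1/b=G_\varepsilon\sigma$ gives $\mathbb E[Z\mid X]=-\varepsilon v(X)$. Since $\mu$ has a fourth moment, $Z$ is in $L^4$, and hence so are $v$ and $u$.

Given $X$, the density of $Y$ is positive and $C^1$, with logarithmic gradient $u(Y)-Z/\varepsilon$. Integration by parts gives
$$\mathbb E[Z\cdot\Phi(Z)\mid X]=\mathbb E\big[\operatorname{div}\Phi(Z)+\varepsilon\,u(Y)\cdot\Phi(Z)\mid X\big]\tag{A.1}$$
for polynomial vector fields $\Phi$ of degree at most three. All terms are integrable by Hölder's inequality.

Constant fields in (A.1) give $\mathbb E[Z\mid X]=\varepsilon\,\mathsf Qu$. Thus $v=-\mathsf Qu$ and $s=(I+\mathsf Q)u$, which we rewrite as
$$u=\tfrac12s+\tfrac12(I-\mathsf Q)u .$$
It follows that $\|u\|_4\le\|s\|_4/(2-\sqrt2)\le2\|s\|_4$. This proves the first bound.

For the second, take $\Phi(z)=|z|^2z$ in (A.1). We obtain
$$\|Z\|_4^4\le(q+2)\|Z\|_4^2+2\varepsilon\|s\|_4\|Z\|_4^3,$$
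and hence $\|Z\|_4\le\sqrt{q+2}+2\varepsilon\|s\|_4$. ∎
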